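# Accuracies Almost Always Suffice: Weighted Majority Vote on a Typical Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted majority vote combines noisy labeling functions (LFs), often with weights that depend only on their accuracies. An and Dasgupta [2026] showed, under mild conditions, that such weights are exactly optimal on a measure zero set of problems. They asked how often the weights are close to optimal, and computed the answer for up to three LFs. We settle the question for large ensembles. For $p$ LFs, $k$ classes, and arbitrary accuracies and class frequencies, some accuracy-only weighting has excess log loss $O(p^{-1/2})$ on all but an $\exp(-k^{p/13})$ fraction of problems. This rate is sharp. If the LFs are even slightly informative, the total log loss and the 0-1 loss obey the same bound. The standard weightings can be far worse. For heterogeneous ensembles, majority vote and Dawid-Skene typically have log loss $\Omega(\sqrt p)$ and are asymptotically no more accurate than the best single LF, while an explicit water-filling rule is nearly perfect.

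## 1 INTRODUCTION

Hand labeling is slow, so training labels are often assembled from cheap and unreliable sources such as crowd workers, heuristics, or small classifiers. The usual way to combine these labeling functions (LFs) is a weighted majority vote (WMV). If the LFs err independently, the best weights are a function of their accuracies. In general they also depend on the joint distribution of the votes, which has exponentially many parameters. How much is lost by ignoring it?

An and Dasgupta [2026] made this question quantitative. They fix the accuracies and class frequencies, form the polytope $T$ of all compatible vote distributions, and measure the proportion of $T$ on which a weighting strategy succeeds. If success means exact optimality under log loss, the proportion is zero for accuracy-only strategies. If it means approximate optimality, the proportion is a ratio of volumes in dimension $k^p-1$, which they compute for $k=2$ and $p\le3$.

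We show that the two notions of success have opposite answers. Accuracies are almost always enough, and the worst-case value of seeing a typical vote distribution has order $p^{-1/2}$. The right weights, however, are not the classical log-odds. Our contributions are as follows.

1. An accuracy-only strategy that is $O(p^{-1/2})$ from optimal outside a doubly exponentially small fraction of problems, with no assumption on the accuracies or class frequencies (Theorem 4.1).
2. A matching lower bound against every accuracy-only strategy (Theorem 4.2).
3. A proof that, for informative LFs, the same strategy nearly recovers the labels. This gives a guarantee under 0-1 loss (Theorem 5.1).
4. Explicit near-optimal weights, and a proof that majority vote and Dawid-Skene fail on almost every problem with suitably heterogeneous accuracies (Theorems 6.1 and 6.2).
5. The best achievable losses when the labels are drawn at random along with the votes (Theorem 7.1).

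## 2 RELATED WORK

The closest work is [An and Dasgupta, 2026], whose model and measure we adopt. Their measure zero theorem covers nonzero weights when $p,k\ge3$ and no accuracy is too close to 1. The strategy that sees the vote distribution and is always optimal is the log loss version [An and Dasgupta, 2024] of the game of Balsubramani and Freund [2015].

For independent LFs, log-odds weights are optimal [Nitzan and Paroush, 1982]. They arise from the one-coin version [Li and Yu, 2014] of the model of Dawid and Skene [1979]. For dependent votes, there are extremal bounds on majority vote [Zaigraev and Kaniovski, 2012], conditions for a jury theorem [Peleg and Zamir, 2012], and Ising models on which independence-based aggregation fails [Balasubramanian et al., 2026]. These concern extreme or specified dependence, whereas we study typical dependence.

Our method starts from an idea of Barvinok and Hartigan [2010]: a random point in a section of the orthant resembles independent exponentials whose means form the analytic center. We use an estimate of Barvinok and Rudelson [2021] from that theory. Gamboa and Venker [2025] prove limit theorems when the number of constraints is fixed and no coordinate dominates. Our polytope is a projection, its number of constraints grows, and single coordinates can carry constant mass. Such condensation also occurs in contingency tables [Dittmer et al., 2020].

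Lastly, accuracies play the role of Chow parameters. Lemma D.1 uses an idea from the robust Chow theorems of Goldberg [2006] and De et al. [2014], that differences within a dense subset of the cube span all but a few directions.

## 3 PRELIMINARIES

Fix $k\ge2$ classes. A *pattern* $h\in[k]^p$ lists the votes of the $p$ LFs. Write $\tau=k^p$ and $d=p+k$. For a pattern $h$ and class $y$, let
$$a_{hy}=\big(\mathbf 1(h_1=y),\dots,\mathbf 1(h_p=y);\ e_y\big)\in\{0,1\}^d .$$
For $z\in\mathbb R^{\tau k}$, set $Az=\sum_{h,y}z_{hy}a_{hy}$ and $(Dz)_h=\sum_yz_{hy}$.

Fix accuracies $b\in(0,1)^p$ and positive class frequencies $w$, and put $m=(b;w)$. The compatible joint distributions and pattern distributions are
$$P=\{z\ge0: Az=m\},\qquad T=DP .$$
We call $\eta\in P$ a *labeling* of $\alpha\in T$ if $D\eta=\alpha$.

### 3.1 WEIGHTED MAJORITY VOTES AND THEIR LOSS

Weights $\theta\in\mathbb R^d$ predict the class distribution $\hat g^\theta_{hy}\propto\exp(\theta\cdot a_{hy})$. Write $g^{\theta,\alpha}_{hy}=\alpha_h\hat g^\theta_{hy}$. The log loss is the same for all labelings $\eta$ of $\alpha$:
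$$L_\alpha(\theta)=-\sum_{h,y}\eta_{hy}\log\hat g^\theta_{hy}=\sum_h\alpha_h\log\sum_ye^{\theta\cdot a_{hy}}-\theta\cdot m. \tag{1}$$
The *excess loss* is $\mathcal E_\alpha(\theta)=L_\alpha(\theta)-\inf L_\alpha$. This is the avoidable loss $D_{KL}(g^*\|g)$ of An and Dasgupta [2026]. They also call $\theta$ *$\epsilon$-optimal* when $\|Ag^{\theta,\alpha}-m\|_\infty\le\epsilon$.

Let $H(z)$ be the conditional entropy of the class given the pattern. Maximum entropy duality (see [An and Dasgupta, 2024]) states that
$$\inf_\theta L_\alpha(\theta)=\max\{H(z):z\text{ is a labeling of }\alpha\}. \tag{2}$$

Let $\mathrm{err}_\eta(\theta)$ be the 0-1 loss of predicting $\arg\max_y\theta\cdot a_{hy}$, with ties going to the smallest class. Then
$$\mathrm{err}_\eta(\theta)\le L_\alpha(\theta)/\log2,\qquad \|Ag^{\theta,\alpha}-m\|_\infty\le L_\alpha(\theta). \tag{3}$$
The first bound holds because a mistake forces $\hat g^\theta_{hy}\le1/2$. The second holds because a class drawn from $\hat g^\theta_h$ differs from $y$ with probability $\mathbb E_\eta(1-\hat g^\theta_{hy})\le L_\alpha(\theta)$.

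A strategy is *accuracy-only* if $\theta$ depends only on $(b,w)$. Two examples are majority vote (MV), with $\theta_j=1$, and One-Coin Dawid-Skene (OCDS), with $\theta_j=\log\frac{(k-1)b_j}{1-b_j}$ and $\theta_{p+y}=\log w_y$.

### 3.2 RANDOM PROBLEMS

The polytope $T$ always has dimension $\tau-1$. Indeed, the OCDS joint distribution is a strictly positive point of $P$. A small sum-zero perturbation of its class 1 entries disturbs only the accuracies. Each accuracy can then be restored by opposite transfers between classes 1 and 2 within two patterns that differ in one vote.

Except in Section 7, $\alpha$ is uniform on $T$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-k^{p/13})$ for all large $p$. We write $U$ for the uniform distribution on patterns, or on pairs $(h,y)$.

## 4 HOW OFTEN ARE ACCURACIES ENOUGH?

**Theorem 4.1.** *For every $k\ge2$ there are constants $C,p_0$ and an accuracy-only strategy $\theta^\circ$ such that, for all $p\ge p_0$ and all $b,w$,*
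$$\Pr_{\alpha\sim T}\left(\mathcal E_\alpha(\theta^\circ)\le\frac C{\sqrt p}\ \text{ and }\ \theta^\circ\text{ is }\frac C{\sqrt p}\text{-optimal}\right)\ge1-\exp(-k^{p/13}).$$

The weights come from the Lagrange multipliers for maximizing $\sum_h\log\alpha_h$ over $T$. If many multipliers are large, they force the labels everywhere except on near ties, and near ties have mass $O(p^{-1/2})$. Otherwise every pattern has tiny mass, so $\alpha$ concentrates. We then show that the prediction either has small loss or can be repaired into an exact labeling.

Since the failure probability is so small, the same bounds hold with probability tending to 1 under any prior whose density relative to the uniform one is at most $\exp(k^{p/13}/2)$. The rate cannot be improved, even for identical accuracies.

**Theorem 4.2.** *Let $k=2$, $w=(1/2,1/2)$, and $b_j=3/4$ for all $j$. There is $c>0$ such that, for all large even $p$ and every $\theta\in\mathbb R^d$,*
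$$\Pr_{\alpha\sim T}\big(\mathcal E_\alpha(\theta)\ge c/\sqrt p\big)\ge2/3 .$$

In this example the two unanimous patterns carry constant mass. Their imbalance is random, and it dictates how tied votes should be labeled.

## 5 HOW GOOD IS THE RESULTING LABELING?

Call $b$ *informative* if $\sum_{j\in J}(b_j-1/k)^2\ge2$ for every set $J$ of at least $p/2$ LFs. It suffices that each accuracy differ from chance by $2/\sqrt p$.

**Theorem 5.1.** *If $b$ is informative, the event in Theorem 4.1 can be strengthened to include*
$$L_\alpha(\theta^\circ)\le C/\sqrt p\qquad\text{and}\qquad \mathrm{err}_\eta(\theta^\circ)\le C/\sqrt p\ \text{ for every labeling }\eta\text{ of }\alpha .$$

Under both losses, then, $\theta^\circ$ is within $O(p^{-1/2})$ of the best predictor of any form. This holds even if an adversary picks the labeling after seeing $\alpha$. The reason is that almost all the volume of $T$ lies near its boundary, where the prescribed accuracies are only just attainable.

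## 6 WHICH WEIGHTING STRATEGIES ARE (CLOSE TO) OPTIMAL?

We now look for explicit weights. Call a sequence of problems, indexed by $p$, *regular* if:

- $w$ is uniform and every $b_j\ge1/k$;
- $\max_jb_j\to B\in(1/k,1)$;
- for each $\delta>0$, the number of LFs with $b_j>B-\delta$ tends to infinity.

For independent standard Gaussians $Z_1,\dots,Z_k$, define
$$\kappa=\frac{\mathbb E\max_yZ_y}{\sqrt k},\qquad q(x)=\frac{k(1-x)}{k-1},\qquad q=q(B).$$
In this section and the next, how large $p$ must be may depend on the sequence and on $\varepsilon,\delta$. All the specific strategies below have equal class weights, which we take to be zero.

### 6.1 A WATER-FILLING STRATEGY

Fix $\varepsilon\in(0,1/2)$. Define the *water level* $\beta<\max_jb_j$ and the weights $\theta^{wf}$ by
$$\Big(\sum_j(b_j-\beta)_+^2\Big)^{1/2}=(1-\varepsilon)\,\kappa\,q(\beta),\qquad \theta_j^{wf}=\frac{(b_j-\beta)_+}{\sqrt\varepsilon}. \tag{4}$$
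LFs below the water level are discarded. The rest are weighted by their height above it.

**Theorem 6.1.** *For a regular sequence, $L_\alpha(\theta^{wf})\le C\sqrt\varepsilon$ w.o.p., where $C$ depends only on $k$.*

### 6.2 MAJORITY VOTE AND DAWID-SKENE

**Theorem 6.2.** *Take a regular sequence whose empirical distribution of accuracies converges to a distribution with no atoms. Let $\theta$ be the MV or OCDS weights, so that $\|\theta\|_2=\Theta(\sqrt p)$. For every $\delta>0$, w.o.p.,*
$$\mathcal E_\alpha(\theta)\ge(q\kappa-\delta)\|\theta\|_2\qquad\text{and}\qquad\mathrm{err}_\eta(\theta)\ge1-B-\delta\ \text{ for every labeling }\eta\text{ of }\alpha.$$

For example, take $k=2$ with accuracies evenly spaced in $[0.6,0.9]$. On almost every problem, MV and OCDS mislabel at least $10\%-o(1)$ of the data, and their log loss diverges. Water-filling keeps only $\Theta(p^{2/3})$ LFs and makes both losses as small as desired.

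The cause is that, on a $q$ fraction of the data, the votes look uniformly random. There the label follows the top LFs, whose votes MV and OCDS drown in the noise of the others.

## 7 WHAT IF THE LABELS ARE DRAWN TOO?

The other natural random problem draws $\eta$ uniformly from $P$, which favors pattern distributions with many labelings. Accuracies still suffice for regular sequences, but the best achievable loss changes.

**Theorem 7.1.** *Take a regular sequence and $\delta>0$, and draw $\eta$ uniformly from $P$. W.o.p., all $\theta\in\mathbb R^d$ simultaneously satisfy*
$$\mathrm{err}_\eta(\theta)\ge1-B-\delta\qquad\text{and}\qquad L_{D\eta}(\theta)\ge q\log k-\delta .$$
*Following the best LF has error $1-B+o(1)$, and an accuracy-only strategy has log loss at most $q\log k+\delta$ w.o.p.*

So, for almost every joint distribution with the given accuracies, no weighted vote asymptotically beats the best voter, even with weights chosen in hindsight.

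## 8 CONCLUSION AND LIMITATIONS

Accuracy-only weights are almost never exactly optimal, but suitable ones are almost always nearly optimal. The weights derived from independence can be far from suitable.

Our results are asymptotic in $p$, and the lower bound of Theorem 4.2 is for two classes. Computing $\theta^\circ$ involves a convex program of exponential size, although $\theta^{wf}$ needs only a one-dimensional search. We assume exact accuracies, and we do not treat confusion matrices or the counting measure on finite datasets. Finally, real ensembles need not be typical for either measure. The contrast between Theorems 5.1 and 7.1 shows that near-perfect recovery depends on how problems are counted.

## References

S. An and S. Dasgupta. Convergence behavior of an adversarial weak supervision method. *UAI*, 2024.

S. An and S. Dasgupta. When and how often is weighted majority vote optimal under log loss? *UAI*, PMLR 337:87–132, 2026.

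K. Balasubramanian, A. Podkopaev, and S. P. Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.

A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.

A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 2010.

A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *J. R. Stat. Soc. C*, 1979.

A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 2014.

S. Dittmer, H. Lyu, and I. Pak. Phase transition in random contingency tables with non-uniform margins. *Trans. AMS*, 2020.

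P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.

F. Gamboa and M. Venker. Limit theorems under several linear constraints. arXiv:2503.13361, 2025.

P. W. Goldberg. A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. *SIAM J. Discrete Math.*, 2006.

H. Li and B. Yu. Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086, 2014.

S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *Int. Econ. Rev.*, 1982.

B. Peleg and S. Zamir. Extending the Condorcet jury theorem to a general dependent jury. *Soc. Choice Welf.*, 2012.

C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *J. London Math. Soc.*, 1958.

A. Zaigraev and S. Kaniovski. Bounds on the competence of a homogeneous jury. *Theory and Decision*, 2012.

---

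# Appendix

## A APPENDIX OVERVIEW

1. Section B compares a random problem with the analytic center.
2. Section C bounds the mass of near ties.
3. Section D repairs approximate labelings.
4. Section E proves Theorems 4.1 and 5.1.
5. Section F proves Theorem 4.2.
6. Section G proves Theorem 6.1.
7. Section H proves Theorems 6.2 and 7.1.

Throughout, $p$ is large and
$$R=\tau^{1/12},\qquad\Gamma=R^4 .$$
In Sections B–F, implied constants depend only on $k$. Each basic event declared to hold w.o.p. fails with probability at most $\exp(O(p^2)-R)$. We may therefore intersect $\exp(O(p^2))$ of them.

## B A RANDOM PROBLEM IS CLOSE TO THE ANALYTIC CENTER

Let $\alpha^\circ>0$ be the unique maximizer of $\sum_h\log\alpha_h$ over $T$, and let $z^\circ$ be a labeling of it. Then $z^\circ$ maximizes $\sum_h\log(Dz)_h$ over $P$. The KKT conditions give $\lambda\in\mathbb R^d$ with
$$\ell_{hy}:=\lambda\cdot a_{hy}\ge1/\alpha^\circ_h\quad\text{for all }h,y,\qquad\lambda\cdot m=\tau. \tag{5}$$
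Any $\lambda$ satisfying (5) will do. Define the *gaps* $\gamma_{hy}=\ell_{hy}-1/\alpha_h^\circ\ge0$, and put $X_h=\alpha_h/\alpha^\circ_h$. Every labeling $\eta$ of $\alpha$ satisfies
$$\Delta(\alpha):=\tau-\sum_hX_h=\sum_{h,y}\eta_{hy}\gamma_{hy}\ge0. \tag{6}$$
Taking $\eta=z^\circ$ shows that the gaps vanish on the support of $z^\circ$. In particular, $\min_y\ell_{hy}=1/\alpha_h^\circ$.

**Lemma B.1.** *Let $N$ be large, and let $V\subset\mathbb R^N$ be a subspace of codimension $r\le d$ that is orthogonal to $\mathbf 1$. Let $K\subset\mathbb R^N_{\ge0}$ be compact and convex, and suppose it contains $K_0=(\mathbf 1+V)\cap\mathbb R^N_{\ge0}$. If $X$ is uniform on $K$ and $f_1,\dots,f_N$ are probability densities bounded by $M\ge1$, then*
$$\mathbb E\prod_if_i(X_i)\le e^{-N}(MN^2)^d .$$

*Proof.* Let $K'$ be the projection of $K$ onto $V^\perp$, and measure each set in its own dimension. The inequality of Rogers and Shephard [1958], applied in the affine hull of $K$, states that
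$$\mathrm{vol}(K')\,\mathrm{vol}(K_0)\le\binom{\dim K}{\dim K'}\mathrm{vol}(K)\le N^r\,\mathrm{vol}(K).$$
By Fubini's theorem, the expectation is at most
$$\frac{N^r}{\mathrm{vol}(K_0)}\sup_x\int_{x+V}\prod_if_i .$$

By Cauchy–Binet, an orthonormal basis matrix for $V$ has a maximal minor of absolute value at least $N^{-r/2}$. Parameterize $x+V$ by the corresponding $N-r$ coordinates, and bound the other $r$ factors by $M$. The integral is then at most $N^{r/2}M^r$.

Now project $N$ independent standard exponentials onto $V^\perp$. The result is log-concave with identity covariance, and its density at its mean is $e^{-N}\mathrm{vol}(K_0)$. Any such density is at least $c_0^r$ at its mean, for an absolute $c_0>0$ [Barvinok and Rudelson, 2021, Theorem 5.2]. The lemma follows once $N\ge c_0^{-2}$. □

We apply this in two settings. In both, $\sum_iX_i\le N$.

- For $\alpha$ uniform on $T$, take $N=\tau$, $X=\alpha/\alpha^\circ$, and $V=\{x:\sum_{h,y}x_hz^\circ_{hy}a_{hy}=0\}$. Pairing with $\lambda$ shows that $V\perp\mathbf 1$. If $x\in K_0$, then $(x_hz^\circ_{hy})\in P$, so $x\in K$.
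- For $\eta$ uniform on $P$, take $N=\tau k$ and $X=\eta/\eta^\circ$, where $\eta^\circ$ maximizes $\sum\log\eta_{hy}$ over $P$. The Lagrange condition gives $\sum_iX_i=N$ on all of $P$, and $K=K_0$.

**Lemma B.2.** *In either setting, each of the following holds w.o.p.*

*(a) $\sigma\cdot X\ge N-R$, for fixed $\sigma\in(0,N^2]^N$ with $\prod_i\sigma_i=1$. In particular, $\Delta(\alpha)\le R$ in the first setting.*

*(b) $|u\cdot(X-\mathbf 1)|\le2R\|u\|_2$, for fixed $u\in\mathbb R^N$.*

*(c) Fewer than $2t|I|$ indices $i\in I$ have $X_i<t$, for fixed $I$ and $t$ with $t|I|\ge3R$.*

*Proof.* Each part follows from Lemma B.1 and Markov's inequality. For (a), take $f_i(x)=\sigma_ie^{-\sigma_ix}$ on $x\ge0$.

For (b), scale so that $\|u\|_2=1/2$ and use the rates $1-u_i$. Since $\sum_i X_i\le N$,
$$\mathbb Ee^{u\cdot(X-\mathbf 1)}\le(2N^2)^d\prod_i\frac{e^{-u_i}}{1-u_i}\le(2N^2)^de^{1/4}.$$
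The same bound holds for $-u$.

For (c), take $f_i(x)=e^{-x}2^{\mathbf 1(x<t)}/(2-e^{-t})$ on $I$, and $e^{-x}$ elsewhere. The count $n$ in question satisfies $\mathbb E2^n\le(2N^2)^de^{t|I|}$. Finally, $2\log2-1>1/3$. □

## C NEAR TIES HAVE SMALL MASS

The center may put constant mass on a single pattern. The following inequality shows that this cannot happen on a pattern whose label is in doubt.

**Lemma C.1.** *For $y\ne y'$, we have $\sum_h(\ell_{hy}\ell_{hy'})^{-1}\le1/\tau$.*

*Proof.* Fix $s,s'\ge0$ and $j\le p$. The numbers $x=(e^{-s\lambda_j}-1)/k$ and $x'=(e^{-s'\lambda_j}-1)/k$ satisfy $xx'\ge0$. Hence
$$\mathbb E_U\,e^{-s\lambda_j\mathbf 1(h_j=y)-s'\lambda_j\mathbf 1(h_j=y')}=1+x+x'\le(1+x)(1+x').$$
Multiplying over $j$ gives $\mathbb E_Ue^{-s\ell_{hy}-s'\ell_{hy'}}\le\mathbb E_Ue^{-s\ell_{hy}}\,\mathbb E_Ue^{-s'\ell_{hy'}}$. Integrating over $s$ and $s'$ gives
$$\mathbb E_U(\ell_{hy}\ell_{hy'})^{-1}\le\mathbb E_U\ell_{hy}^{-1}\ \mathbb E_U\ell_{hy'}^{-1}\le\tau^{-2},$$
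where the last step uses $\ell_{hy}^{-1}\le\alpha_h^\circ$. □

Define the *near ties* $\mathcal C_{yy'}=\{h:\gamma_{hy},\gamma_{hy'}\le\Gamma\}$, and let $\mathcal C$ be their union over $y\ne y'$. Call $h$ *light* if $\alpha_h^\circ\le2\tau^{-1/2}$. For a fixed $[-1,1]$-valued $f$ supported on light patterns, Lemma B.2(b) gives
$$|\mathbb E_\alpha f-\mathbb E_{\alpha^\circ}f|\le3R^{-2}\quad\text{w.o.p.} \tag{7}$$

**Lemma C.2.** *Near ties are light, and $\sum_{h\in\mathcal C_{yy'}}(\alpha^\circ_h)^2\le4/\tau$. If $|\lambda_j|>\Gamma$ for at least $p/2$ LFs, then $\alpha^\circ(\mathcal C)=O(p^{-1/2})$.*

*Proof.* Let $\omega_h=1/(\ell_{hy}+\ell_{hy'})$. Lemma C.1 gives $\sum_h\omega_h^2\le1/(4\tau)$, and also $\ell_{hy}\ell_{hy'}\ge\tau$ for every $h$. On $\mathcal C_{yy'}$, it follows that
$$1/\alpha_h^\circ\ge\sqrt\tau-\Gamma\ge\sqrt\tau/2\ge\Gamma .$$
So $h$ is light and $\alpha^\circ_h\le4\omega_h$. This proves the first two claims.

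By Cauchy–Schwarz, $\omega(E)\le\sqrt{U(E)}/2$ for every set $E$. Let $n(h)$ count the LFs with $|\lambda_j|>\Gamma$ and $h_j\in\{y,y'\}$. Under $U$, it is binomial with mean at least $p/k$. Hence $\omega(n<p/2k)\le e^{-p/16k}$.

Swapping $y$ and $y'$ in any one vote preserves $\omega$. Condition on which LFs vote in $\{y,y'\}$ and on the remaining votes. Under $\omega$, the difference $\ell_{hy}-\ell_{hy'}$ is then a constant plus $\sum\pm\lambda_j$, with independent uniform signs.

If $n$ coefficients exceed $\Gamma$ in absolute value, such a sum lies in a given interval of length $2\Gamma$ with probability at most $n^{-1/2}$ [Erdős, 1945]. Thus $\omega(\mathcal C_{yy'})\le\sqrt{2k/p}+e^{-p/16k}$. Sum over the pairs $y,y'$. □

## D REPAIRING AN APPROXIMATE LABELING

**Lemma D.1.** *Let $\rho=p^{-5}$ and $\alpha\in T$. Let $g\ge0$ satisfy $Dg=\alpha$ and $\|Ag-m\|_\infty\le2/R$. Suppose there are classes $y\neq y'$ and a set $S$ of at least $\rho\tau$ patterns on which $g_{hy},g_{hy'}\ge\rho/\tau$. Then $\alpha$ has a labeling $z$ with $\|z-g\|_1\le e^{O(\log^2p)}/R$.*

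*Proof.* **Step 1: most directions can be corrected within $S$.** Put $u_h=a_{hy}-a_{hy'}$, $r=\lceil k\log(2/\rho^2)\rceil$, and $\pi=\rho^25^{-r}/2=p^{-O(1)}$. Call a nonzero vector $x$ *popular* if some coupling of two uniform patterns $h,h'$ has
$$\Pr(h,h'\in S,\ u_h-u_{h'}=x)\ge\pi .$$
Popular vectors have entries in $\{-2,\dots,2\}$ and vanish on the class coordinates.

Every set of $r$ LFs supports a popular vector. To see this, obtain $h'$ from $h$ by resampling those $r$ votes. Jensen's inequality gives $\Pr(h,h'\in S)\ge\rho^2$, while $\Pr(u_h=u_{h'})\le(1-1/k)^r\le\rho^2/2$. There are at most $5^r$ possible differences.

Let $I\subset[p]$ be a maximal set supporting no popular vector, so $|I|<r$. For each $j\in[p]\setminus I$, choose a popular $x^j$ supported on $I\cup\{j\}$. Its $j$th entry is $\pm1$ or $\pm2$. Define
$$Qv=2v-\sum_{j\in[p]\setminus I}\frac{2v_j}{x^j_j}\,x^j .$$
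This is an integer matrix with at most $n=r+k$ nonzero rows, and $\|Qv\|_\infty\le6p\|v\|_\infty$.

**Step 2: correct the remaining directions.** Take any labeling $z_0$ of $\alpha$. Write $z_0-g=\sum_ic_it_i$ with $c_i\ge0$. Here each $t_i$ moves unit mass within one pattern, from a class where $z_0<g$ to a class where $z_0>g$.

The vector $c$ lies in the polyhedron
$$\Big\{c'\ge0:\ \sum_ic'_i\,QAt_i=Q(m-Ag)\Big\}.$$
Its recession cone is nonnegative, so some convex combination $c'$ of its vertices satisfies $0\le c'\le c$. Each vertex has at most $n$ nonzero entries. By Cramer's rule and integrality, each entry is at most $n!\,(6p)^n\cdot2/R$.

Hence $g'=g+\sum_ic_i't_i$ is nonnegative and has $Dg'=\alpha$. Its residual $v=m-Ag'$ satisfies $Qv=0$. Both $\|g'-g\|_1$ and $\|v\|_\infty$ are at most some $\delta=e^{O(\log^2p)}/R$.

**Step 3: remove the residual.** Let $S'\subset S$ consist of the patterns with $g'_{hy},g'_{hy'}\ge\rho/(2\tau)$. Then $U(S\setminus S')\le2\delta/\rho$. Under the coupling for $x^j$, the event $E_j=\{h,h'\in S',\ u_h-u_{h'}=x^j\}$ therefore has probability at least $\pi/2$. Set
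$$M_j=\mathbb E\big[(e_{hy}-e_{hy'})-(e_{h'y}-e_{h'y'})\mid E_j\big].$$
Then $DM_j=0$, $AM_j=x^j$, and $\|M_j\|_1\le4$. Also, $M_j$ is supported on $S'\times\{y,y'\}$ and $\|M_j\|_\infty\le2/(\pi\tau)$.

Put $z=g'+\sum_{j\in[p]\setminus I}(v_j/x^j_j)M_j$. Since $Qv=0$, we have $Az=m$. Since $2p\delta/\pi\le\rho/2$, we have $z\ge0$. Finally, $\|z-g\|_1\le(1+4p)\delta$. □

## E PROOF OF THEOREMS 4.1 AND 5.1

By (1) and (5),
$$L_\alpha(-\lambda/R^2)=\sum_h\alpha_h\log\sum_ye^{-\gamma_{hy}/R^2}+\Delta(\alpha)/R^2. \tag{8}$$
We split into two cases. The case, like everything used to define $\theta^\circ$, depends only on $(b,w)$.

### E.1 CASE: AT LEAST HALF THE LFS HAVE $|\lambda_j|>\Gamma$

Set $\theta^\circ=-\lambda/R^2$. Outside $\mathcal C$, all gaps but one exceed $\Gamma$. By (7), (8), and Lemmas B.2(a) and C.2, w.o.p.
$$L_\alpha(\theta^\circ)\le\alpha(\mathcal C)\log k+ke^{-R^2}+1/R=O(p^{-1/2}).$$
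Together with (3), this gives every conclusion of both theorems.

### E.2 CASE: MORE THAN HALF THE LFS HAVE $|\lambda_j|\le\Gamma$

Let $J$ be the set of these LFs. Changing votes in $J$ changes $1/\alpha_h^\circ=\min_y\ell_{hy}$ by at most $p\Gamma$. At least $\sqrt\tau$ patterns can be reached from $h$ in this way, and their total mass is at most 1. Hence $1/\alpha_h^\circ\ge\sqrt\tau-p\Gamma$, so every pattern is light.

**Informative accuracies do not fall in this case.** Changing votes in $J$ changes $\alpha^\circ_h$ by a factor of at most 2. So the law of $h_J$ under $\alpha^\circ$ is at most twice the uniform law. For a unit vector $\xi\in\mathbb R^J$, put $s_y=\sum_{j\in J}\xi_j(\mathbf 1(h_j=y)-1/k)$. Then
$$\sum_{j\in J}\xi_j(b_j-1/k)=\mathbb E_{z^\circ}s_y\le\Big(2\sum_y\mathbb E_Us_y^2\Big)^{1/2}<\sqrt2 .$$
Thus $b$ is not informative, which completes the proof of Theorem 5.1.

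**The weights.** Let $\xi$ now minimize $L_{\alpha^\circ}(-\lambda/R^2+\xi)+\|\xi\|_1/R$ over $\mathbb R^d$, and set $\theta^\circ=-\lambda/R^2+\xi$. Write $g^\circ=g^{\theta^\circ,\alpha^\circ}$ and $g=g^{\theta^\circ,\alpha}$.

By (8), the objective at $0$ is at most $\log k$. Also, $\nabla L_{\alpha^\circ}(\theta^\circ)=Ag^\circ-m$. Optimality therefore gives
$$\|\xi\|_1\le R\log k,\qquad\|Ag^\circ-m\|_\infty\le1/R,\qquad\xi\cdot(Ag^\circ-m)\le0 .$$
By (7), w.o.p. $\|Ag-Ag^\circ\|_\infty\le3R^{-2}$ and $|H(g)-H(g^\circ)|=O(R^{-2})$. In particular, $\theta^\circ$ is $(2/R)$-optimal.

By (5), $-\lambda\cdot(Ag-m)\le\Delta(\alpha)$. So w.o.p.
$$L_\alpha(\theta^\circ)-H(g)=\theta^\circ\cdot(Ag-m)\le\frac{\Delta(\alpha)+3\|\xi\|_1}{R^2}=O(1/R). \tag{9}$$
If $H(g^\circ)\le1/p$, then $L_\alpha(\theta^\circ)=O(1/p)$ and we are done. Assume from now on that $H(g^\circ)>1/p$.

**Finding uncertain patterns.** The function $\phi(x)=-x\log x$ satisfies $|\phi(x)-\phi(x')|\le\sqrt{|x-x'|}$ on $[0,1]$. So a distribution on $[k]$ with largest mass $1-t$ has entropy at most $k\sqrt t$. By Jensen's inequality, some pair $y\ne y'$ has
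$$\sum_h\mu_h\ge\frac2{k^4p^2},\qquad\text{where }\mu_h=\min(g^\circ_{hy},g^\circ_{hy'}).$$

Outside $\mathcal C_{yy'}$, we have $\mu_h\le\alpha_h^\circ\exp(-R^2+R\log k)$. Hence the set $S^\circ=\{h\in\mathcal C_{yy'}:\mu_h\ge p^{-3}/\tau\}$ has $\alpha^\circ(S^\circ)\ge1/(k^4p^2)$. By Cauchy–Schwarz and Lemma C.2,
$$|S^\circ|\ge\tau/(4k^8p^4)\ge2p^{-5}\tau .$$
By Lemma B.2(c), w.o.p. at least half of these patterns have $X_h\ge1/4$. They form a set $S$ as required by Lemma D.1.

**Conclusion.** Let $z$ be the labeling given by that lemma. The bound on $\phi$ and Cauchy–Schwarz give $|H(z)-H(g)|\le(k\|z-g\|_1)^{1/2}\le1/p$. By (2) and (9),
$$\mathcal E_\alpha(\theta^\circ)\le L_\alpha(\theta^\circ)-H(z)=O(1/p).\qquad\square$$

## F PROOF OF THEOREM 4.2

Call the classes $\pm1$, and let $s(h)=\sum_jh_j$. Let $W=\{h:s(h)=0\}$ be the set of ties, and put $u=U(W)=\Theta(p^{-1/2})$. Write $\alpha_+,\alpha_-$ for the masses of the two unanimous patterns. We show that $Y(\alpha)=\mathbb E_\alpha\,\mathrm{sign}(s)$ fluctuates on the scale $u$, and that a good prediction must track it.

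**The center.** Since $\alpha^\circ$ is unique, it is invariant under permuting the LFs and swapping the classes. Averaging $\lambda$ over these symmetries preserves (5). So we may assume $\ell_{hy}=\mu-\nu\,y\,s(h)$ for scalars $\mu,\nu$.

As $b$ is informative, Section E gives $2|\nu|>\Gamma$. Moreover $\nu>0$, since otherwise $z^\circ$ would always side with the minority. Positivity of $\ell$ gives $\mu>\nu p$, and (5) gives $\tau=\mu-\nu p/2$. Thus $\tau\le\mu\le2\tau$, and
$$\frac1{2\tau}\le\alpha^\circ_h\le\frac1\tau\ \text{ on }W,\qquad \alpha^\circ_h\le\min\Big\{\frac1\Gamma,\ \frac p{\tau(p-|s(h)|)}\Big\}\ \text{ if }|s(h)|<p .$$
By Lemma B.2(b), a fixed $[-1,1]$-valued $f$ that vanishes on unanimous patterns satisfies
$$|\mathbb E_\alpha f-\mathbb E_{\alpha^\circ}f|\le2/R\quad\text{w.o.p.} \tag{10}$$

**Good problems.** Call a tie *solid* if $\alpha_h\ge1/(200\tau)$. Call $\alpha$ *good* if:

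- $\Delta(\alpha)\le R$;
- at least $98\%$ of ties are solid;
- (10) holds for $\mathbf 1_W$, $\mathrm{sign}(s)$, $|s|/p$, and each $h_j\,\mathrm{sign}(s)$, all restricted to non-unanimous patterns.

By Lemma B.2, $\alpha$ is good w.o.p. Fix a good $\alpha$, and encode any labeling of it by $f_h=\eta_{h,+}-\eta_{h,-}$. The constraints read
$$|f_h|\le\alpha_h,\qquad\sum_hf_h=0,\qquad\sum_hf_hh=\tfrac12\mathbf 1 .$$
Minority labels have gap more than $\Gamma$, so by (6) their total mass is at most $R^{-3}$. Hence
$$\sum_{h\in W}f_h=-Y+O(R^{-3}),\qquad\alpha(W)\le2u. \tag{11}$$

In particular $Y=O(u)$, and so $\alpha_+-\alpha_-=Y+O(1/R)=o(1)$. Also,
$$\tfrac12\le\mathbb E_\alpha|s|/p\le\alpha_++\alpha_-+\mathbb E_U\Big[\frac{|s|}{p-|s|};\,|s|<p\Big]+\frac2R=\alpha_++\alpha_-+o(1).$$
Therefore $\alpha_\pm\ge1/5$.

Let $v=\sum_{h\in W}f_hh$. By goodness and the symmetry of $\alpha^\circ$, the coordinates of $v$ agree up to $O(1/R)$. They sum to zero, so $\|v\|_\infty=O(1/R)$.

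**Good problems lie on long chords.** For each $j\ge2$, there are at least $|W|/4$ disjoint pairs of ties with $h-h'=2(e_j-e_1)$. At least $|W|/5$ of these pairs are entirely solid. Spread $v_j/2$ evenly over their first members and $-v_j/2$ over their second members. Summing over $j$ gives a function $f'$ on solid ties with
$$\sum_hf'_hh=v,\qquad\sum_hf_h'=0,\qquad\|f'\|_\infty=O\Big(\frac p{R|W|}\Big)\le\frac1{400\tau}.$$

Let $W'$ be the set of $h$ such that both $h$ and $-h$ are solid ties, so $|W'|\ge0.96|W|$. On $W$, replace $f$ by $f'+t\mathbf 1_{W'}$, where $|t|\le1/(400\tau)$. This preserves the accuracies and lets $\sum_Wf_h$ take any value in $[-u/500,u/500]$.

We can restore $\sum_hf_h=0$ by moving $O(u)$ correctly labeled mass from one unanimous pattern to the other. This also preserves the accuracies. So $Y$ varies by at least $u/250$ along the chord of $T$ through $\alpha$ in the direction $e_+-e_-$.

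Conditioned on its chord, $\alpha$ is uniform on that chord. Hence, for every constant $y_0$,
$$\Pr\big(\alpha\text{ is good and }|Y-y_0|\le u/2000\big)\le1/4. \tag{12}$$

**Excess loss.** Fix $\theta$. Let $\varphi_h=\hat g^\theta_{h,+}-\hat g^\theta_{h,-}$ and $y_0=-\sum_{h\in W}\alpha_h^\circ\varphi_h$. Let $f$ encode the maximizer in (2). Then $\mathcal E_\alpha(\theta)$ is the KL divergence from that labeling to $g^{\theta,\alpha}$. By Pinsker's inequality and Cauchy–Schwarz,
$$\mathcal E_\alpha(\theta)\ge\sum_{h\in W}\frac{(f_h-\alpha_h\varphi_h)^2}{2\alpha_h}\ge\frac{\big(\sum_{h\in W}(f_h-\alpha_h\varphi_h)\big)^2}{2\alpha(W)}.$$
Apply (10) to $\varphi\mathbf 1_W$, and use (11) and (12). With probability at least $3/4-o(1)$, the right side is at least $(u/2000-O(1/R))^2/(4u)=\Omega(p^{-1/2})$. □

## G PROOF OF THEOREM 6.1

Write $\mathrm{GM}(F)=\exp(\mathbb E_U\log F)$. In the next lemma and in Lemma H.1, $\chi$ is either $\alpha\sim T$ or $\eta\sim P$. Its center is $\chi^\circ$, and it has $N$ coordinates.

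**Lemma G.1.** *Suppose the polytope contains a point with all coordinates at least $q'/N$. For fixed $F>0$ with $\max F/\min F\le q'N$, w.o.p.*
$$\mathbb E_\chi F\ge(1-R/N)\,q'\,\mathrm{GM}(F).$$

*Proof.* By maximality, $\mathrm{GM}(\chi^\circ)\ge q'/N$. Apply Lemma B.2(a) with $\sigma_i=\chi^\circ_iF_i/(\mathrm{GM}(\chi^\circ)\mathrm{GM}(F))$. □

After division by $1-\beta$, the left side of the equation in (4) is continuous and strictly decreasing until it reaches zero. The right side is then constant. By regularity, the left side diverges at any fixed $\beta<B$. So $\beta$ exists for large $p$, is unique, and tends to $B$.

Put $v_j=(b_j-\beta)_+$ and $q_p=q(\beta)\to q$. Then $\|v\|_\infty\to0$ and $\|v\|_2=(1-\varepsilon)\kappa q_p$, so $\|v\|_1\to\infty$.

For $\xi\in\mathbb R^p$, define the centered scores $s_y^\xi(h)=\sum_j\xi_j(\mathbf 1(h_j=y)-1/k)$. If $\|\xi\|_\infty\to0$ and $\|\xi\|_2\to t$, the Lindeberg central limit theorem gives, under $U$,
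$$(s^\xi_y)_y\ \Rightarrow\ \big(t(Z_y-\bar Z)/\sqrt k\big)_y, \tag{13}$$
where $\bar Z$ is the average of the $Z_y$. Second moments are bounded, so expectations of Lipschitz functions converge too.

**Lemma G.2.** *For large $p$, $T$ contains a point with all coordinates at least $q_p/\tau$.*

*Proof.* Consider joint distributions with pattern marginal $U$. Their accuracy vectors, minus $1/k$, form a compact convex set with support function $\Phi(\xi)=\mathbb E_U\max_ys_y^\xi$. We claim that this set contains $v/q_p$.

Let $\|\xi\|_2=1$, and let $\xi'$ keep only the entries of size at most $\delta$. Jensen's inequality and (13) give $\Phi(\xi)\ge\Phi(\xi')\ge\kappa\|\xi'\|_2-o_\delta(1)$, uniformly as $\delta\to0$. Comparing second and fourth moments gives $\Phi(\xi)\ge\mathbb E_U|s_1^\xi-s_2^\xi|/2\ge c_k>0$. A convex combination of these bounds, with $\delta$ small and fixed, gives
$$\Phi(\xi)\ge(1-\varepsilon)\kappa\|\xi'\|_2+\varepsilon c_k/2 .$$
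On the other hand, $\xi\cdot v/q_p\le(1-\varepsilon)\kappa\|\xi'\|_2+\|v\|_\infty/(\delta q_p)$. This is smaller for large $p$, which proves the claim.

So some joint distribution has pattern marginal $U$ and accuracies $1/k+v_j/q_p$. Averaging over relabelings of the classes makes its class frequencies uniform. Give it weight $q_p$, and give weight $1-q_p$ to the OCDS distribution with uniform classes and accuracies
$$\frac{\min(b_j,\beta)-q_p/k}{1-q_p}\in[0,1].$$
The mixture lies in $P$, and its pattern marginal is as required. □

*Proof of Theorem 6.1.* Let $\theta=\theta^{wf}$ and $n=\|\theta\|_1$. Then $n\to\infty$ and $n=O(\sqrt p)$. Define
$$\Psi=\log\sum_ye^{s_y^\theta},\qquad\Lambda=(1-1/k)n+2/n,\qquad F=\Lambda-\Psi .$$
Since $0\le\Psi\le(1-1/k)n+ke^{-n}$, we have $1/n\le F\le\Lambda$.

For $0\le x<1$, we have $-\log(1-x)\le x+x^2(1-\log(1-x))$. Apply this to $x=\Psi/\Lambda$, and use $\mathbb E_U\Psi^2=O(1)$:
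$$\mathrm{GM}(F)\ge\Lambda\big(1+\mathbb E_U\log(1-\Psi/\Lambda)\big)\ge\Lambda-\mathbb E_U\Psi-O\Big(\frac{\log n}n\Big).$$
By Lemmas G.1 and G.2, w.o.p. $\mathbb E_\alpha F\ge q_p(\Lambda-\mathbb E_U\Psi)-o(1)$.

Now $1/k+(1-q_p)(1-1/k)=\beta$, and $\theta\cdot b=\beta n+\|\theta\|_2\|v\|_2$. So (1) gives
$$L_\alpha(\theta)=n/k+\Lambda-\mathbb E_\alpha F-\theta\cdot b\le q_p\,\mathbb E_U\Psi-\|\theta\|_2\|v\|_2+o(1).$$
Let $t=\lim\|\theta\|_2=(1-\varepsilon)\kappa q/\sqrt\varepsilon$. By (13),
$$\lim\mathbb E_U\Psi=\mathbb E\log\sum_ye^{tZ_y/\sqrt k}\le\kappa t+\sum_{y\ne y'}\mathbb Ee^{-t|Z_y-Z_{y'}|/\sqrt k}\le\kappa t+C_k/t .$$
Therefore $L_\alpha(\theta)\le\varepsilon\kappa qt+C_kq/t+o(1)\le C\sqrt\varepsilon$. □

## H PROOF OF THEOREMS 6.2 AND 7.1

### H.1 A FRACTION $q$ OF THE DATA LOOKS UNIFORM

By regularity, we can choose sets $J$ of LFs with $|J|\to\infty$ and $\min_{j\in J}b_j\to B$. Let $G$ be the set of patterns on which each class receives at most a $1/k+|J|^{-1/4}$ fraction of the votes in $J$. Chebyshev's inequality gives $U(G)\to1$.

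Let $\psi(h,y)$ be the fraction of $J$ that votes incorrectly. For every $\eta\in P$, we have $\mathbb E_\eta\psi=1-B+o(1)$. On $G$, we have $\psi\ge1-1/k-o(1)$. Hence
$$\eta(G)\le q+o(1). \tag{14}$$

**Lemma H.1.** *Fix $\delta\in(0,1)$. For any deterministic $[0,1]$-valued $f$, w.o.p. $\mathbb E_\chi f\ge q\,\mathbb E_Uf-\delta$. The probability bound is uniform in $f$.*

*Proof.* Let $q'=q(\max_jb_j)\to q$. Mix the uniform distribution on pairs, with weight $q'$, and the OCDS distribution with accuracies $(b_j-q'/k)/(1-q')$. The mixture lies in $P$, so Lemma G.1 applies to both polytopes.

Let $t=\delta/2$. Take $F=1+tf$ on $G$, and $F=t^2$ elsewhere. Then $\mathrm{GM}(F)\ge1+t\,\mathbb E_Uf-t^2/2-o(1)$. By (14), $\mathbb E_\chi F\le q+t\,\mathbb E_\chi f+t^2+o(1)$. Lemma G.1 now gives $\mathbb E_\chi f\ge q\,\mathbb E_Uf-3t/2-o(1)$. □

### H.2 PROOF OF THEOREM 6.2

Let $\tilde y(h)$ be the class predicted by $\theta^{wf}$. By Theorem 6.1 and (3), w.o.p. it has error $O(\sqrt\varepsilon)$ under every labeling of $\alpha$.

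Since $\beta\to B$ and the limiting distribution has no atoms, $\tilde y$ depends on only $o(p)$ votes. The entries of $\theta$ are bounded and $\|\theta\|_2^2=\Theta(p)$. So these votes contribute $o(\|\theta\|_2)$ in $L^2(U)$ to the scores $s^\theta_y$. By (13), the normalized scores are asymptotically Gaussian and independent of $\tilde y$.

It follows that $\theta$ disagrees with $\tilde y$ on a set of $U$-measure $1-1/k+o(1)$. For any fixed $\delta'>0$, Lemma H.1 gives w.o.p.
$$\mathrm{err}_\eta(\theta)\ge q(1-1/k)-\delta'-O(\sqrt\varepsilon)=1-B-\delta'-O(\sqrt\varepsilon).$$

For the log loss, note that $-\log\hat g^\theta_{hy}\ge\max_{y'}s^\theta_{y'}-s^\theta_y$. Let
$$f(h)=\min\Big\{M,\ \big(\max_ys^\theta_y-s^\theta_{\tilde y(h)}\big)/\|\theta\|_2\Big\}.$$
Then $\mathbb E_Uf\to\mathbb E\min\{M,(\max_yZ_y-Z_1)/\sqrt k\}$, which tends to $\kappa$ as $M\to\infty$. Lemma H.1, applied to $f/M$, gives w.o.p.
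$$L_\alpha(\theta)/\|\theta\|_2\ge\mathbb E_\alpha f-O(M\sqrt\varepsilon)\ge q\,\mathbb E_Uf-M\delta'-O(M\sqrt\varepsilon).$$
Choose $M$ large, and then $\delta'$ and $\varepsilon$ small. The bound on $\mathcal E_\alpha(\theta)$ follows because $\inf L_\alpha\le\log k$. □

### H.3 PROOF OF THEOREM 7.1

**Lower bounds.** Let $M=k\log k$ and $f_\theta(h,y)=\min\{M,-\log\hat g^\theta_{hy}\}$. Under $U$, every classifier has error $1-1/k$. Also $\mathbb E_Uf_\theta\ge\log k$. Indeed, on each pattern either one truncated term already gives this average, or nothing is truncated and Jensen's inequality applies.

Fix $\delta'>0$ and an integer $n\ge M/\delta'$. Consider the $O(\tau)$ hyperplanes
$$\theta\cdot(a_{hy'}-a_{hy})=i\delta',\qquad y\ne y',\quad i\in\mathbb Z,\quad |i|\le n .$$
They cut $\mathbb R^d$ into $\exp(O(p^2))$ faces. On each face the classifier is constant, and $f_\theta$ varies by at most $\delta'+ke^{-n\delta'}$.

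Pick one $\theta$ from each face. Apply Lemma H.1 to its error indicator and to $f_\theta/M$, and take a union bound. Both lower bounds follow when $\delta'$ is small and $n$ is large.

**Upper bound.** Give weight $M'/|J|$ to each LF in $J$, where $M'$ is a large constant, and weight zero to the rest. On $G$, the loss is $\log k+o(1)$. On any pair $(h,y)$, it is at most
$$\log\big(1+ke^{-M'(1-2\psi)}\big)\le ke^{-M'}+2M'\psi .$$

By Lemma H.1, w.o.p. $\eta(G)\ge q-\delta'$. Since $\mathbb E_\eta\psi=q(1-1/k)+o(1)$, it follows that $\mathbb E_\eta[\psi;G^c]\le\delta'+o(1)$. With (14), the total loss is at most
$$q\log k+ke^{-M'}+2M'\delta'+o(1).$$
Choose $M'$ large, and then $\delta'$ small. □
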